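# Optimal Non-parametric Estimation from a Judgment Post-stratification Sample for Every Ranking Class Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the expectation of $g(X)$ can be estimated from a Judgment Post-stratification (JPS) sample of size $n$ with ranking class size $H$. For every population, every integrable $g$, every ranking score and all $n$ and $H$, we find the local minimax risk up to universal constants. One explicit unbiased estimator attains it. For populations with finite variance, we also give the information bound in closed form. A second unbiased estimator, which uses the ordering of the measured units, attains this bound within the factor $1+4(H/n)\{3+\log^+(n/H)\}$, uniformly over populations. The variance of the Balanced Ranked Set Sampling (BRSS) mean exceeds the bound by a factor of at most $1.2984\ldots$, and this constant is sharp. Finally, we solve the problem of the optimal class size up to constants. Under perfect ranking, accuracy improves until $H$ is of order $n$ for Pareto, $n\log n$ for exponential, $n\log n\log\log n$ for normal, and $n^2$ for uniform populations. Efficiency relative to simple random sampling can be of order $n^2$, whereas symmetrically weighted JPS estimators never exceed order $n/\log n$.

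# 1 Introduction

In Judgment Post-stratification (JPS), due to MacEachern et al. (2004), a Simple Random Sample (SRS) $X_1,\dots,X_n$ is measured. Each measured unit is then compared with $H-1$ fresh unmeasured units, and its rank $R_i$ among these $H$ units is recorded. The design is a relative of the ranked set sampling of McIntyre (1952), whose balanced version (BRSS) measures each rank exactly $n/H$ times.

BRSS requires $H\le n$. JPS has no such restriction, and it needs only one rank per class. It is therefore natural to ask how much accuracy the ranks can provide, and how large $H$ should be. The usual estimators cannot answer these questions, because their accuracy for large $H$ is governed by the way they treat empty post-strata.

Takahasi and Wakimoto (1968) bounded the efficiency of the BRSS mean relative to SRS by $(H+1)/2$. Wang et al. (2008), Frey and Feeman (2012) and Frey (2016) proposed improvements of the standard JPS mean. Dastbaravarde, Arghami and Sarmad (2012), whose work is our starting point, computed the variance of every symmetrically weighted average of post-stratum means. They showed that the standard and Frey–Feeman estimators match BRSS when $H$ is fixed and $n\to\infty$. They also found numerically that the standard estimator has an optimal class size, beyond which it deteriorates. For fixed $H$ and perfect ranking, Huang (1997) proved the asymptotic efficiency in BRSS of the maximum likelihood estimator of Kvam and Samaniego (1994), and described its covariance by an integral equation. Dümbgen and Zamanzade (2020) compared distribution function estimators in both designs, also for fixed $H$. These works treat particular estimators or a fixed class size.

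In this paper, we allow all estimators and all class sizes. Section 2 contains the two main results: the local minimax risk for every population, $n$ and $H$ (Theorem 1), and its best constant, with a finite-sample guarantee, when $H$ is small compared with $n$ (Theorem 2). In Section 3, we compare these limits with BRSS and with symmetrically weighted estimators. Section 4 gives the optimal class sizes, and Section 5 concludes. The longer arguments are in the Appendix.

# 2 Estimation of the mean of any function using JPS data

Each unit carries the variable $X$ and a score $Z$ with continuous distribution function $F$, and ranking is by $Z$. Perfect ranking is the case $Z=X$. The imperfect ranking model of Dell and Clutter (1972) and ranking by a concomitant variable are also included. Let $P$ be the law of $(X,Z)$, and put
$$Y=g(X),\qquad \mu=\mu(P)=EY,\qquad U=F(Z),\qquad f(u)=E(Y\mid U=u).$$
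We assume $E|Y|<\infty$, $n\ge2$ and $H\ge2$. With $m=H-1$ and $T_i=(R_i-1)/m$,
$$mT_i\mid (X_i,Z_i)\ \sim\ \mathrm{Binomial}(m,U_i).\tag{1}$$
The letters $c,C$ denote positive constants, universal unless stated otherwise, and $\asymp$ denotes equality up to such constants. We study two estimators.

*The dyadic estimator.* Let $\xi_i$ be independent uniform variables on $(0,1)$. The points $\tilde U_i=(R_i-1+\xi_i)/H$ are then i.i.d. uniform. Give mass 1 to $[0,1)$, and let each dyadic interval share its mass equally among those of its two halves that contain a point. Unit $i$ ends with weight $a_i=2^{-b_i}$, where $b_i$ is the number of dyadic intervals containing $\tilde U_i$ whose sibling is occupied. Put
$$A(Y)=\sum_{i=1}^n a_iY_i,$$
and let $\hat\mu_D$ be the average of $A(Y)$ over the $\xi_i$. All our bounds hold for a single draw of the $\xi_i$ as well.

*The cross-weighted estimator.* Let $n\ge3$ and $N=\lceil n/2\rceil$. Let $\mathbf L$ be the symmetric tridiagonal matrix defined by
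$$x^\top\mathbf Lx=\sum_{r=1}^{N-1}r(N-r)(x_{r+1}-x_r)^2 .$$
Order the units of $S=\{1,\dots,N\}$ by $Z$, and let $\mathbf Y$ be the vector of their $Y$ values. Order the units of $S'=\{N+1,\dots,2N-1\}$ by $Z$, and call their $T$ values $T_{[1]},\dots,T_{[N-1]}$. With $T_{[0]}=0$ and $T_{[N]}=1$, let $\mathbf D$ have entries $T_{[r]}-T_{[r-1]}$. Put
$$\phi=\mathbf Y^\top(\mathbf I+\mathbf L/m)^{-1}\mathbf D,$$
and let $\hat\mu_E$ be the average of $\phi$ over the $n$ cyclic shifts of the labels.

**Remark 1.** The estimator $\hat\mu_D$ uses only the pairs $(Y_i,R_i)$. It is a weighted average of post-stratum means whose weights depend only on the post-stratum sizes. It leaves the class of Dastbaravarde et al. (2012) only because its weights are not symmetric in the post-strata.

**Remark 2.** The estimator $\hat\mu_E$ also uses the ordering of the measured units by $Z$. Under perfect ranking, the measurements supply this ordering. Otherwise it must come from the ranker or from the concomitant variable.

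### 2.1 The best accuracy for all $n$ and $H$

Let $\mathcal N(P)=\{P':\frac12\le dP'/dP\le2\}$. If ranking is perfect under $P$, it is perfect throughout $\mathcal N(P)$. The local minimax risk is
$$\mathcal R_{n,H}(P)=\inf_{\hat\mu}\ \sup_{P'\in\mathcal N(P)}E_{P'}|\hat\mu-\mu(P')|.$$
The infimum is over all functions of $(X_i,Z_i,R_i)_{i\le n}$. Thus a competing estimator may be biased, may see the scores, and may know $P$.

For an integrable random variable $e$, define
$$\|e\|_{(n)}=\inf_{e=a+b}\{\|a\|_1+n^{-1/2}\|b\|_2\}=\sup\{E(se):|s|\le1,\ Es^2\le1/n\}.\tag{2}$$
The equality is the usual duality between $L^1+L^2$ and $L^\infty\cap L^2$. This norm is monotone in $|e|$, and conditional expectation does not increase it. Put
$$\ell(u)^2=\frac{u(1-u)}H+\frac1{H^2}+\frac1{n^2},$$
$$\mathcal K_{n,H}(P)=\inf_h\Big\{\|Y-h(U)\|_{(n)}+\Big(\frac1n\int_0^1\ell^2h'^2\Big)^{1/2}\Big\},$$
where $h$ ranges over absolutely continuous functions on $[0,1]$. This is a $K$-functional of the kind used by Ditzian and Totik (1987). The length $\ell(u)$ is the resolution of the design at the quantile $u$.

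We need two lemmas.

**Lemma 1.** *Let $(e_i,\tilde U_i)$ be i.i.d. pairs with $\tilde U_i$ uniform, and let $A(e)=\sum a_ie_i$. Then*

*(i) $EA(e)=Ee$ and $E|A(e)|\le E|e|$;*

*(ii) $\operatorname{Var}A(e)\le C\operatorname{Var}(e)/n$;*

*(iii) $\operatorname{Var}A(h(\tilde U))\le Cn^{-3}\int h'^2$.*

The proof is in Appendix A. That reweighting uniform points can accelerate integration is known; see Yakowitz et al. (1978), Guo and Eisemann (2019) and Leluc et al. (2023). Our proof uses a Haar expansion, as Owen (1997) does for scrambled nets.

**Lemma 2.** *Under (1), $\ E\{h(U)-h(\tilde U)\}^2\le\int_0^1\{t(1-t)/H+H^{-2}\}\,h'(t)^2\,dt$.*

***Proof:*** By the Cauchy–Schwarz inequality, the left side is at most
$$\int_0^1h'(t)^2\,E\big[(U-\tilde U)(1_{\{U>t\}}-1_{\{\tilde U>t\}})\big]\,dt.$$
From (1) and $E(U\mid R)=R/(H+1)$,
$$U-E(\tilde U\mid U)=\frac{U-\frac12}H,\qquad \tilde U-E(U\mid\tilde U)=\frac{(\tilde U-\frac12)+(\xi-\frac12)}{H+1}.$$
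Both $E[(U-\frac12);U>t]$ and $E[(\tilde U-\frac12);\tilde U>t]$ equal $t(1-t)/2$. Also $E[(\xi-\frac12);\tilde U>t]\le1/(8H)$, since only one value of $R$ contributes. The result follows. □

***Theorem 1.*** *For every $P$, every integrable $g$ and all $n,H\ge2$,*
$$c\,\mathcal K_{n,H}(P)\le\mathcal R_{n,H}(P)\le\sup_{P'\in\mathcal N(P)}E_{P'}|\hat\mu_D-\mu(P')|\le C\,\mathcal K_{n,H}(P).$$
*Moreover, $\hat\mu_D$ is unbiased, and*
$$\operatorname{Var}(\hat\mu_D)\le\frac Cn\inf_h\Big\{E(Y-h(U))^2+\int_0^1\ell^2h'^2\Big\}.\tag{3}$$

***Proof:*** The lower bound is proved in Appendix B. Unbiasedness is Lemma 1(i). By Jensen's inequality, it suffices to prove the upper bounds for $A(Y)$. If $Y-h(U)=a+b$, write
$$Y=a+b+\{h(U)-h(\tilde U)\}+h(\tilde U).$$
Apply Lemma 1(i) to the first term, Lemma 1(ii) to the next two, and Lemma 1(iii) to the last. With Lemma 2, this gives $E|A(Y)-\mu|\le C\mathcal K_{n,H}(P)$. Taking $a=0$ gives (3).

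Under $P'\in\mathcal N(P)$, the variable $U$ is replaced by $\Phi(U)$, where $\Phi$ fixes 0 and 1 and $\frac12\le\Phi'\le2$. Hence $\ell(\Phi(u))^2\le4\ell(u)^2$. Replacing $h$ by $h\circ\Phi^{-1}$ shows that $\mathcal K_{n,H}(P')\le3\mathcal K_{n,H}(P)$, which completes the proof. □

**Remark 3.** By Lemma 1, $\hat\mu_D$ is unbiased, with variance at most $C\operatorname{Var}(Y)/n$, under any ranking mechanism that gives i.i.d. pairs with uniform ranks. The mechanism need not come from a score.

### 2.2 The best constant

From now on, $\sigma^2=\operatorname{Var}Y$ is finite and positive. Let $p_k$ be the orthonormal Legendre polynomials on $[0,1]$, so that
$$-\{u(1-u)p_k'\}'=\lambda_kp_k,\qquad\lambda_k=k(k+1).$$
Put $f_k=\int fp_k$. For the mean under perfect ranking, these are rescaled L-moments (Hosking, 1990). Let $\tau^2=E\operatorname{Var}(Y\mid U)$ and $\gamma_k=m/(m+\lambda_k)$. Sums over $k$ run over $k\ge1$ unless stated otherwise. Define
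$$v_H=\sigma^2-\sum_k\gamma_kf_k^2=\tau^2+\sum_k\frac{k(k+1)}{k(k+1)+H-1}\,f_k^2 .\tag{4}$$
Note that $v_H\ge2\sigma^2/(H+1)$. We also use
$$\rho_k(M)=\prod_{j=1}^k\frac{M-j}{M+j},\qquad 0\le1-\rho_k(M)\le\min(1,\lambda_k/M).\tag{5}$$
The product vanishes for $k\ge M$. For $k<M$, the bound follows from $1-\prod(1-x_j)\le\sum x_j$.

The next lemma is proved in Appendix C.

**Lemma 3.** *There are vectors $q_0=\mathbf 1,q_1,\dots,q_{N-1}$ with $\mathbf Lq_k=\lambda_kq_k$ and $q_j^\top q_k=N\delta_{jk}$ for which the following holds. Put $\zeta_k=q_k^\top\mathbf Y/N$, $\eta_k=q_k^\top\mathbf D$ and $\rho_k=\rho_k(N)$. For $1\le k<N$:*

*(i) $E\zeta_k=\sqrt{\rho_k}f_k$, and the $\eta_k$ are centered and uncorrelated, with variances $1/\{(N+1)\gamma_k\}$;*

*(ii) for $i\in S'$, $\ E(\eta_k\mid X_i,Z_i,R_i)=-\sqrt{\rho_k}\,\{p_k(U_i)+p_k'(U_i)(T_i-U_i)\}/(N-1)$;*

*(iii) $\sum_{k<N}\gamma_k\operatorname{Var}\zeta_k\le v_H\{1+2m+m\log^+(n/H)\}/N$.*

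***Theorem 2.*** *Let $n\ge3$ and $H\ge2$.*

*(i) Every JPS estimator that is unbiased on $\mathcal N(P)$ has variance at least $v_H/n$ at $P$. The same holds for estimators based on a BRSS sample with the same $n$ and $H$.*

*(ii) The estimator $\hat\mu_E$ is unbiased, and for every $P$ and $g$ with $\sigma^2<\infty$,*
$$\frac{v_H}n\le\operatorname{Var}(\hat\mu_E)\le\frac{v_H}n(1+\varepsilon_{n,H}),\qquad\varepsilon_{n,H}=\frac{4H}n\Big(3+\log^+\frac nH\Big).$$

***Proof:*** (i) Let $s$ be bounded and centered, let $dP_t=(1+ts)\,dP$, and put $G(u)=E(s;U\le u)$. Then $|G(u)|\le\|s\|_\infty\min(u,1-u)$. The likelihood ratio of one observation is
$$(1+ts)\Big(1+\frac{tG(U)}U\Big)^{R-1}\Big(1-\frac{tG(U)}{1-U}\Big)^{H-R}.$$
This is a polynomial in $t$ with bounded coefficients, so the Cramér–Rao inequality applies. It gives $\operatorname{Var}(\hat\mu)\ge\{E(sY)\}^2/\{nI(s)\}$, where
$$I(s)=Es^2+m\int_0^1\frac{G^2}{u(1-u)} .$$
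(For parametric families, this decomposition of the information is in Chen (2000).) The ranks are uniform under every $P_t$, so a BRSS sample has the same likelihood ratios and the same total information $nI(s)$.

With $s_k=E\{sp_k(U)\}$, we have $G=-u(1-u)\sum s_kp_k'/\lambda_k$. Hence
$$I(s)=E\operatorname{Var}(s\mid U)+\sum_k\frac{s_k^2}{1-\gamma_k},$$
which is continuous on $L^2$. Let $s$ tend in $L^2$ to $Y-\mu-\sum\gamma_kf_kp_k(U)$. Then both $I(s)$ and $E(sY)$ tend to $v_H$.

(ii) Since $\eta_0=1$ and $\zeta_0=\bar Y_S$, expansion in the $q_k$ gives $\phi=\bar Y_S+\phi_1+\phi_2$, where
$$\phi_1=\sum_{k<N}\gamma_k\sqrt{\rho_k}f_k\eta_k,\qquad\phi_2=\sum_{k<N}\gamma_k(\zeta_k-E\zeta_k)\eta_k .$$
The samples $S$ and $S'$ are independent. Thus $E\phi=\mu$, and $\phi_2$ is orthogonal to every function of one sample alone. By Lemma 3(i),
$$E\phi_1^2=\frac{\sum\gamma_k\rho_kf_k^2}{N+1},\qquad E\phi_2^2=\frac{\sum_{k<N}\gamma_k\operatorname{Var}\zeta_k}{N+1}.$$

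Put $\chi=\sum\gamma_k\rho_kf_k\{p_k(U)+p_k'(U)(T-U)\}$. By (1) and $\int u(1-u)p_j'p_k'=\lambda_k\delta_{jk}$,
$$E\chi^2=\sum\gamma_k\rho_k^2f_k^2,\qquad\operatorname{Cov}(Y,\chi)=\sum\gamma_k\rho_kf_k^2 .$$
Consequently,
$$\operatorname{Var}(Y-\chi)=v_H+\sum\gamma_k(1-\rho_k)^2f_k^2 .$$
By Lemma 3(ii), the projection of $\phi$ on sums of functions of single observations is $\bar Y_S-\bar\chi_{S'}$. The remainder has second moment
$$E\phi_1^2-\frac{E\chi^2}{N-1}+E\phi_2^2\le\frac1{N+1}\Big\{\sum\gamma_k\rho_k(1-\rho_k)f_k^2+\sum_{k<N}\gamma_k\operatorname{Var}\zeta_k\Big\}.$$

Averaging over cyclic shifts turns the projection into $n^{-1}\sum_i(Y_i-\chi_i)$. The averaged remainder is orthogonal to it and obeys the same bound. Since $n\le2N$,
$$n\operatorname{Var}(\hat\mu_E)\le v_H+\sum\gamma_k(1-\rho_k^2)f_k^2+2\sum_{k<N}\gamma_k\operatorname{Var}\zeta_k .$$
By (5), $\gamma_k(1-\rho_k^2)\le2\gamma_k\lambda_k/N=2m(1-\gamma_k)/N$, so the middle term is at most $2mv_H/N$. Lemma 3(iii) now gives
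$$\frac{n\operatorname{Var}(\hat\mu_E)}{v_H}\le1+\frac4n\{1+3m+m\log^+(n/H)\}\le1+\varepsilon_{n,H}.\qquad\square$$

Thus, whenever $H=o(n)$, one estimator has asymptotically minimum variance among unbiased estimators, uniformly over all populations and all square-integrable $g$. No smoothness or higher moment is needed.

# 3 Comparisons

In this section, we compare the limits just obtained with BRSS and with symmetrically weighted JPS estimators. We begin with general $g$, and then turn to the population mean under perfect ranking.

### 3.1 General case

The BRSS mean has variance $w_H/n$, where $w_H=E\operatorname{Var}(Y\mid R)$. The standard JPS estimator has the same asymptotic variance for fixed $H$ (Dastbaravarde et al., 2012). As shown in Appendix C,
$$w_H=\tau^2+\sum_k\{1-\rho_k(H)\}f_k^2 .\tag{6}$$

***Theorem 3.*** *Let $\kappa=\max_{x>0}(1+1/x)(1-e^{-x})=1.2984\ldots$. Then*
$$v_H\le w_H\le\kappa\,v_H .$$
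*The first inequality is strict unless $f$ is affine. No constant smaller than $\kappa$ works for all $H$ and $g$.*

***Proof:*** We compare (4) and (6) term by term. For $k<H$,
$$\frac1{\rho_k(H)}=\prod_{j\le k}\Big(1+\frac{2j}{H-j}\Big)\ge1+\frac{\lambda_k}m=\frac1{\gamma_k},$$
with equality only for $k=1$. For $k\ge H$, we have $\rho_k(H)=0<\gamma_k$. This proves the first inequality and its equality case.

Put $x=\lambda_k/m$. The ratio of the $k$th coefficients is $(1+1/x)\{1-\rho_k(H)\}$. If $x>7/2$, it is below $9/7<\kappa$. If $x\le7/2$, then
$$\lambda_km+6k^2\le\tfrac72m^2+21m-6\le6H^2 .$$
Using $\operatorname{artanh}y\le y+y^3/\{3(1-y^2)\}$ and $\sum_{j\le k}j^3=\lambda_k^2/4$, we get
$$-\log\rho_k(H)=2\sum_{j\le k}\operatorname{artanh}\frac jH\le\frac{\lambda_k}H\Big\{1+\frac{\lambda_k}{6(H^2-k^2)}\Big\}\le x .$$
The ratio is therefore at most $\kappa$.

Finally, $\rho_k(H)\le e^{-\lambda_k/H}$. Taking $Y=p_k(U)$, with $H\to\infty$ and $\lambda_k/m$ tending to the maximizing $x$, proves sharpness. □

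**Corollary 1.** *With equal $n$ and $H$, the efficiency of $\hat\mu_E$ relative to any unbiased BRSS estimator is at least $1/(1+\varepsilon_{n,H})$. If $H$ is fixed and $f$ is not affine, then $\hat\mu_E$ is strictly more efficient than the BRSS mean for all large $n$.*

This follows at once from Theorems 2 and 3.

Now consider the class of Dastbaravarde et al. (2012). Its members are $\sum_rC_r\bar Y_{[r]}$, where the weights sum to one, vanish on empty post-strata, and depend symmetrically on the post-stratum sizes.

***Theorem 4.*** *For every $P$, $g$ and $H$, every estimator in this class has variance at least $c\,\sigma^2n^{-2}\log n$.*

***Proof:*** By Theorem 1 and Lemma 3 of that paper, $EC_1=1/H$ and the variance equals
$$K_1w_H+K_2(\sigma^2-w_H),\qquad K_1\ge\frac1n,\quad K_2=\frac{H^2}{H-1}\operatorname{Var}C_1 .$$
If $H\le4n/\log n$, the claim follows from $w_H\ge2\sigma^2/(H+1)$.

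Suppose $4n/\log n<H<2n$. Since $C_1=0$ with probability at least $(1-1/H)^n$, we have $K_2\ge H^{-1}e^{-2n/H}\ge n^{-3/2}/2$. If instead $H\ge2n$, then $\sum C_r^2\ge1/n$ gives $K_2\ge(H/n-1)/H\ge1/(2n)$. In both cases, the variance is at least $\min(K_1,K_2)\sigma^2\ge\sigma^2n^{-3/2}/2$. □

### 3.2 Special case

For the mean under perfect ranking, $f$ is the quantile function. For the standard exponential distribution, for example, $f_k^2=(2k+1)/\lambda_k^2$, which gives $v_5\approx0.426$ and $w_5\approx0.457$. For regular tails, Theorem 1 reduces to a single integral.

**Corollary 2.** *Assume perfect ranking. The constants below may depend on the population and on $p$, but not on $n$ or $H$.*

*(i) Let $Y=X$. Suppose $f'$ is positive and continuous on $(0,1)$, and that $f'(u)$ and $f'(1-u)$ are regularly varying at 0 with indices greater than $-3/2$. With $\delta=1/\{4\min(n,H)\}$,*
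$$n\mathcal R_{n,H}^2\asymp\int_\delta^{1-\delta}\ell^2f'^2 .$$

*(ii) Let $Y=1_{\{X\le x\}}$, with $p=F(x)\in(0,1)$. Then $n\mathcal R_{n,H}^2\asymp H^{-1/2}+n^{-1}$.*

*In both cases, $n\operatorname{Var}(\hat\mu_D)$ is at most a constant times the right side.*

***Proof:*** (i) In (3), let $h$ equal $f$ on $[\delta,1-\delta]$ and be constant on either side. By Hardy's inequality and Karamata's theorem,
$$\int_0^\delta(f-f(\delta))^2\le4\int_0^\delta u^2f'^2\le C\delta^3f'(\delta)^2\le C\int_\delta^{2\delta}\ell^2f'^2 .$$
The other tail is the same. This bounds both the variance and $\mathcal K_{n,H}$.

For the lower bound, we use the cells and inequality (B.4) of Appendix B. On $[\delta,1-\delta]$ we have $\ell(u)\le6\min(u,1-u)$. By (B.1), $f'$ therefore varies by a bounded factor on each cell $I$ meeting this interval. On such a cell, the mean absolute deviation of $f$ from any constant is at least $|I|\inf_If'/4$, which is comparable to $\ell f'$. Now apply (B.4).

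(ii) For the upper bound, let $h$ fall linearly from 1 to 0 on an interval around $p$ whose length is of order $\ell(p)$. For the lower bound, some block of Appendix B contains $p$ at distance at least $c\ell(p)$ from both of its ends. The corresponding $|e_i|$ is at least $c$ on that block. Hence (B.4) gives $n\mathcal R_{n,H}^2\ge c\ell(p)$, and $\ell(p)\asymp H^{-1/2}+n^{-1}$. □

# 4 Optimal ranking class sizes

The quantity $\mathcal K_{n,H}$ is non-increasing in $H$. Up to a universal factor, therefore, a larger class never increases the maximal risk of $\hat\mu_D$ over $\mathcal N(P)$. The design question is where the improvement stops. We call $H_n^*$ the optimal order of the class size if
$$\mathcal R_{n,H_n}\asymp\inf_H\mathcal R_{n,H}\quad\text{holds exactly when}\quad\liminf_n H_n/H_n^*>0 .$$

Table 1 follows by evaluating the integral in Corollary 2. As $t\to0$, the order of $f'(1-t)$ is

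- $t^{-1}\log^{-1/2}(1/t)$ for the normal distribution;
- $t^{-1}$ for the exponential and chi-square distributions;
- $t^{-1}\log^{1/\beta-1}(1/t)$ for the Weibull distribution with shape $\beta$;
- $t^{-1-1/\alpha}$ for Pareto and Student distributions with tail index $\alpha$.

The lower tails contribute no more than the upper tails. For the uniform and Beta(.5,.5) distributions, $f'$ is bounded.

Table 1. Orders of magnitude under perfect ranking, with $k=\min(n,H)\ge16$. The gain is the order of $\sigma^2/(n\mathcal R_{n,H}^2)$ at $H=H_n^*$. All rows but the last concern the mean.

| Population | $n\mathcal R_{n,H}^2$ | $H_n^*$ | Gain over SRS |
|---|---|---|---|
| Uniform, Beta(.5,.5) | $H^{-1}+n^{-2}$ | $n^2$ | $n^2$ |
| Normal | $\frac{\log\log k}H+\frac1{k\log k}$ | $n\log n\log\log n$ | $n\log n$ |
| Exponential, chi-square | $\frac{\log k}H+\frac1k$ | $n\log n$ | $n$ |
| Weibull, $\beta<2$ | $(\log k)^{2/\beta-2}\big(\frac{\log k}H+\frac1k\big)$ | $n\log n$ | $n(\log n)^{2-2/\beta}$ |
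| Pareto, Student, $\alpha>2$ | $k^{2/\alpha-1}$ | $n$ | $n^{1-2/\alpha}$ |
| CDF at a point | $H^{-1/2}+n^{-1}$ | $n^2$ | $n$ |

In every row, $\hat\mu_D$ attains the stated gain without knowledge of the population. By Theorem 4, no symmetrically weighted estimator has a gain above order $n/\log n$, whatever its class size. The gain of the BRSS mean is at most $(n+1)/2$, because $H\le n$. For normal and uniform populations, JPS with a large class is thus more efficient than every BRSS mean by a factor tending to infinity.

**Remark 4.** The bound $v_H/n$ cannot be attained uniformly when $H/n\to\infty$. For a Pareto population, apply Lemma 2 with $h$ equal to $f$ frozen outside $[1/(4H),1-1/(4H)]$. This gives
$$v_H\le w_H\le E\{Y-h(\tilde U)\}^2\le CH^{2/\alpha-1}.$$
By Table 1, $n\mathcal R_{n,H}^2/v_H$ then tends to infinity.

# 5 Conclusion

We have determined the local minimax risk of JPS up to universal constants, for every population, sample size and class size, and attained it with one unbiased estimator. When $H=o(n)$ and the measured units can be ordered, a second unbiased estimator attains the information bound with the best constant, uniformly over populations. The deterioration of the standard estimator at large $H$ comes from its symmetric weights. Under perfect ranking, the design itself continues to gain until $H$ reaches the orders in Table 1.

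These results hold the ranking score fixed and ignore the cost of comparisons. With an imperfect score, $v_H\ge\tau^2$, so the gain of an unbiased estimator cannot exceed $\sigma^2/\tau^2$. We have not optimized the constants in Theorem 1, and we have not determined the best constant when $H$ is of order $n$ or larger.

# Appendix

**A. Proof of Lemma 1.**

The siblings of the dyadic intervals containing a given point are disjoint, with lengths $2^{-1},2^{-2},\dots$. Hence $a_i$ is independent of $(e_i,\tilde U_i)$. Since $\sum a_i=1$, we have $Ea_i=1/n$, and (i) follows.

Fix one point and put $\nu=n-1$. Let $b(l)$ count how many of its first $l$ siblings are occupied by the other $\nu$ points. Then
$$4^{-b(l)}=4^{-l}\prod_{j\le l}\big(1+3\cdot1_{\{\text{sibling }j\text{ is empty}\}}\big).$$
Let $B$ be a set disjoint from these siblings. Expanding the product gives
$$E[4^{-b(l)};B\text{ empty}]\le4^{-l}e^{-\nu|B|}\prod_{j\le l}(1+3e^{-\nu2^{-j}})\le C\max(4^{-l},n^{-2})\,e^{-n|B|/2}.\tag{A.1}$$
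Indeed, the factors with $2^j\le\nu$ have a bounded product, and each other factor is at most 4. In particular, $Ea_i^2\le C/n^2$.

Let $\varphi(u)=E(e\mid\tilde U=u)$. Conditioning on all the points,
$$\operatorname{Var}A(e)\le\frac CnE\operatorname{Var}(e\mid\tilde U)+\operatorname{Var}A(\varphi(\tilde U)).$$
Write $\varphi=\int\varphi+\sum_Ic_I\chi_I$, where $\chi_I=\pm1$ on the two halves of the dyadic interval $I$. Put $\Delta_I=\sum_ia_i\chi_I(\tilde U_i)$. We may apply $A$ term by term, because $EA(e)^2\le EA(e^2)=Ee^2$.

Exchanging the two halves of $I$ preserves the weights and the law of the points. It changes the sign of $\Delta_I$, and it fixes $\Delta_{I'}$ for every other $I'$ with $|I'|\ge|I|$. So the $\Delta_I$ are centered and orthogonal.

Further, $\Delta_I=0$ unless exactly one half of $I$ is occupied, and then $|\Delta_I|$ is the mass of $I$. Sum over the possible points in $I$, and use (A.1) with $B$ the other half. With $x=n|I|$, this gives
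$$E\Delta_I^2\le C\frac{|I|}n\max(x^2,1)e^{-x/4}\le C\frac{|I|}n\min(1,x^{-3}).$$
Since $\sum c_I^2|I|=\operatorname{Var}\varphi(\tilde U)$, part (ii) follows.

For $\varphi=h$, Poincaré's inequality gives $\sum_{|I|=2^{-l}}c_I^2|I|\le4^{-l}\int h'^2$. Also $\sum_l4^{-l}\min\{1,(2^l/n)^3\}\le C/n^2$. This proves (iii). □

**B. Proof of the lower bound in Theorem 1.**

Write $\mathcal R$ and $\mathcal K$ for $\mathcal R_{n,H}(P)$ and $\mathcal K_{n,H}(P)$. Throughout, $U=F(Z)$ is computed with the distribution function of $P$, so it is an observed variable.

*Step 1: reduction to local oscillations.* We have $\ell\le1$ and $|\ell'|\le\frac12$. Let $\Lambda=\int_0^1du/\ell$. Divide $[0,1]$ into $J=\lceil20\Lambda\rceil$ *cells* $I_1,\dots,I_J$ of equal measure under $du/\ell$. This common measure lies in $[1/40,1/20]$.

Call $Q=I_j\cup I_{j+1}$ a *block*. On a block, $\ell$ varies by a factor of at most $e^{1/20}$. Hence
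$$c\,\ell(u)\le|I_j|,\,|I_{j+1}|\le|Q|\le\ell(u)/9\qquad(u\in Q).\tag{B.1}$$
Let $\mathcal P_1$ and $\mathcal P_2$ be the families of blocks with $j$ odd and $j$ even, respectively. Each consists of disjoint blocks. With $f_Q$ the average of $f$ on $Q$, put
$$e_i=\sum_{Q\in\mathcal P_i}(Y-f_Q)1_{\{U\in Q\}},\qquad i=1,2.$$

Let a bar denote conditional expectation given the cell of $U$. Cells have length at least $c/n$, so $\|\bar a\|_2\le C\sqrt n\|a\|_1$. Therefore, for every $e$,
$$n^{-1/2}\|\bar e\|_2\le C\|e\|_{(n)}.\tag{B.2}$$

Let $y_j$ be the average of $f$ on $I_j$. Let $h$ equal $y_1$ on $I_1$ and pass linearly from $y_{j-1}$ to $y_j$ on each later cell $I_j$. On a block of $\mathcal P_i$, we have $Y-\bar Y=e_i-\bar e_i$. Hence
$$\|Y-\bar Y\|_{(n)}\le2\|e_1\|_{(n)}+2\|e_2\|_{(n)}.$$
By (B.1),
$$\|\bar Y-h(U)\|_2^2+\int\ell^2h'^2\le C\sum_{j\ge2}|I_j|(y_j-y_{j-1})^2\le C(\|\bar e_1\|_2^2+\|\bar e_2\|_2^2).$$
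With (B.2), this yields $\mathcal K\le C(\|e_1\|_{(n)}+\|e_2\|_{(n)})$. It therefore suffices to prove
$$\mathcal R\ge c\|e_i\|_{(n)},\qquad i=1,2.\tag{B.3}$$
Applying (B.2) to $|e_i|$, we see that (B.3) also gives the inequality used in Corollary 2:
$$n\mathcal R^2\ge c\sum_{i=1}^2\sum_{j=1}^J|I_j|\,\{E(|e_i|\mid U\in I_j)\}^2.\tag{B.4}$$

Fix $i$. Call $Q\in\mathcal P_i$ *wide* if $|Q|>1/(3n)$, and *narrow* otherwise. Let $\mathcal G$ be the $\sigma$-field generated by $U$ after each wide block has been collapsed to a point. Put
$$e'=Y-E(Y\mid\mathcal G),\qquad e''=\sum_{Q\text{ narrow}}\{f(U)-f_Q\}1_{\{U\in Q\}}.$$
Then $|e_i|\le|e'|+|e''|$. We bound the two parts separately.

*Step 2: $\mathcal R\ge c\|e'\|_{(n)}$.* By (2), choose $s_0$ with $|s_0|\le1$, $Es_0^2\le1/n$ and $E(s_0e')\ge\|e'\|_{(n)}/2$. Put $s=s_0-E(s_0\mid\mathcal G)$ and $dP'=(1+s/4)\,dP$. Then $P'\in\mathcal N(P)$, $Es^2\le1/n$, and
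$$\mu(P')-\mu(P)\ge\|e'\|_{(n)}/8 .$$
The function $G(u)=E(s;U\le u)$ vanishes outside the interiors of the wide blocks.

On a wide block, (B.1) and $n^{-2}<9|Q|^2$ give
$$72|Q|^2\le u(1-u)/H+H^{-2}.$$
Let $d(u)$ be the distance from $u$ to the ends of $Q$. We claim that $d(u)^2\le u(1-u)/H$. This is immediate if $u(1-u)\ge1/H$. Otherwise $|Q|\le1/(6H)$, and the claim follows from $d\le|Q|/2$ and $d\le2u(1-u)$.

Hardy's inequality $\int_QG^2/d^2\le4\int_QG'^2$ now gives
$$m\int_0^1\frac{G^2}{u(1-u)}\le4Es^2 .$$
Under $P'$, the binomial parameter in (1) is $U+G(U)/4$. Use the chain rule and bound each Kullback–Leibler divergence by the $\chi^2$ divergence. The divergence between the two JPS samples is then at most
$$n\Big\{\frac{Es^2}{16}+\frac32\cdot\frac m{16}\int_0^1\frac{G^2}{u(1-u)}\Big\}\le\frac7{16}.$$
By Pinsker's inequality, their total variation distance is below $\frac12$. The two-point bound gives $\mathcal R\ge\{\mu(P')-\mu(P)\}/4$.

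*Step 3: $\mathcal R\ge c\|e''\|_{(n)}$.* Here $H$ may be so large that the ranks essentially reveal the distribution function at the sample points. We use perturbations that can be detected only if a measured unit falls in a short interval, in the manner of Bakhvalov (1959). Since $f$ is arbitrary, intervals of many scales are needed.

Assume $\|e''\|_{(n)}>0$. On each narrow block, let $\psi$ be $f$ minus a median of $f$ on that block, and let $\psi=0$ elsewhere. Then $\|e''\|_{(n)}\le2\|\psi(U)\|_{(n)}$. By (2), there is $s:[0,1]\to[0,1]$ with
$$\int s^2\le1/n,\qquad\int s|\psi|\ge\|e''\|_{(n)}/4 .$$

We use Lerner's oscillation formula in the form of Hytönen (2014, Theorem 2.3):

*Let $f$ be measurable on an interval $Q_0$, with median $m_0$. There is a family of dyadic subintervals $Q$ of $Q_0$, having pairwise disjoint subsets $E_Q\subset Q$ with $|E_Q|\ge|Q|/2$, such that $|f-m_0|\le2\sum o_Q1_Q$ almost everywhere on $Q_0$. Here $o_Q$ is the infimum of those $t$ for which $f$ is within $t$ of some constant on $Q$, outside a set of measure at most $|Q|/8$.*

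Apply this on every narrow block. Let $\alpha_Q$ and $\beta_Q$ be $1/32$ and $31/32$ quantiles of $f$ on $Q$. Then $\omega_Q=\beta_Q-\alpha_Q\ge2o_Q$. Write $s_Q$ for the average of $s$ on $Q$. We can choose a finite subfamily $\mathcal S$, with every $\omega_Q>0$, such that
$$\sum_{\mathcal S}\omega_Q|Q|s_Q\ge\frac{\|e''\|_{(n)}}8,\qquad\sum_{\mathcal S}|Q|s_Q^2\le\frac8n.\tag{B.5}$$
The second inequality follows from $|Q|\le2|E_Q|$ and Doob's $L^2$ maximal inequality.

Next choose pairwise disjoint sets
$$A_Q\subset Q\cap\{f\ge\beta_Q\},\qquad B_Q\subset Q\cap\{f\le\alpha_Q\},\qquad|A_Q|=|B_Q|=|Q|/96,$$
proceeding in order of increasing length. This is possible for the following reason. The members of $\mathcal S$ strictly inside $Q$ have total length at most $2|Q\setminus E_Q|\le|Q|$. The sets already chosen thus cover at most $|Q|/48$ of $Q$, while each of the two level sets has measure at least $|Q|/32$.

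For signs $\theta=(\theta_Q)$, define $P_\theta\in\mathcal N(P)$ by
$$\frac{dP_\theta}{dP}=1+\frac12\sum_{\mathcal S}\theta_Q(1_{A_Q}-1_{B_Q})(U).$$
Then $\mu(P_\theta)=\mu+\sum\theta_Qd_Q$, with $d_Q\ge\omega_Q|Q|/192$. The sign $\theta_Q$ changes neither the density nor the distribution function of the score outside $Q$, and it does not change $P_\theta(U\in Q)$.

Say that $Q$ is *hit* if it contains some $U_i$. The likelihood, including the ranks, depends only on the signs of the hit intervals. Each $Q$ is hit with probability at most $\frac32n|Q|\le\frac12$.

Put $\epsilon_Q=s_Q/20$. For $t\in\{-1,0,1\}$, take the signs independent with means $t\epsilon_Q$. Let $\Pi_t$ be the joint law of the data and the signs of the hit intervals. Given this observation, the remaining signs keep their prior law, and
$$\frac{d\Pi_t}{d\Pi_0}=\prod_{Q\text{ hit}}(1+t\epsilon_Q\theta_Q).$$
The event that $Q$ is hit is independent of $\theta_Q$. Using $\log(1+x)\le x$ and (B.5),
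$$\mathrm{KL}(\Pi_{\pm1}\,\|\,\Pi_0)\le\sum_{\mathcal S}\tfrac32n|Q|\epsilon_Q^2\le0.03 .$$
Both total variation distances from $\Pi_0$ are therefore below $1/8$.

Let $W=\sum_{Q\text{ not hit}}\epsilon_Qd_Q$ and $W_0=\sum_{\mathcal S}\epsilon_Qd_Q$. Then $0\le W\le W_0$ and $E_0W\ge W_0/2$. For any estimator $\hat\mu$, put $\hat\mu'=\hat\mu-\mu-\sum_{Q\text{ hit}}\theta_Qd_Q$. By Jensen's inequality over the unobserved signs, its maximal risk is at least
$$\frac12\sum_{t=\pm1}E_t|\hat\mu'-tW|\ge\int W\min(d\Pi_1,d\Pi_{-1})\ge\frac{W_0}2-\frac{2W_0}8=\frac{W_0}4 .$$
By (B.5), $W_0\ge c\|e''\|_{(n)}$. This proves (B.3), and with it the lower bound. □

**C. Proof of Lemma 3 and of (6).**

Give $\mathbb R^M$ the inner product $M^{-1}x^\top y$. Let $(B_Mf)_r=Ef(U_{(r:M)})$, where $U_{(r:M)}$ is the $r$th of $M$ uniform order statistics. The adjoint operator is
$$(B_M^*x)(u)=\sum_{r=1}^Mx_r\binom{M-1}{r-1}u^{r-1}(1-u)^{M-r}.$$
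Thus $B_M^*B_M$ is the Bernstein–Durrmeyer operator of degree $M-1$. Derriennic (1981) proved that
$$B_M^*B_M\,p_k=\rho_k(M)\,p_k .\tag{C.1}$$
Since $w_M=EY^2-\|B_Mf\|^2$, formula (6) follows for every class size $M\ge1$.

Put $q_k=B_Np_k/\sqrt{\rho_k}$ for $0\le k<N$. By (C.1), these vectors are orthonormal and $B_N^*q_k=\sqrt{\rho_k}\,p_k$. The beta moments show that $q_k$ is a polynomial of degree $k$ in $r$. Now
$$(\mathbf Lx)_r=(r-1)(N-r+1)(x_r-x_{r-1})-r(N-r)(x_{r+1}-x_r).$$
This operator maps $r^k$ to $\lambda_kr^k$ plus terms of lower degree. As $\mathbf L$ is symmetric, $\mathbf Lq_k=\lambda_kq_k$.

(i) Since $E\mathbf Y=B_Nf$, we have $E\zeta_k=\sqrt{\rho_k}f_k$. Write $\Delta x_r=x_{r+1}-x_r$. Then
$$x^\top\mathbf D=x_N-\sum_{r<N}\Delta x_r\,T_{[r]}.\tag{C.2}$$
Given the scores, the $T_{[r]}$ are independent, with means $U_{(r:N-1)}$. Their conditional variances have expectations $r(N-r)/\{mN(N+1)\}$. The $N$ spacings of the $U_{(r:N-1)}$ are Dirichlet$(1,\dots,1)$. Hence $E\mathbf D=\mathbf 1/N$ and
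$$\operatorname{Cov}(\mathbf D)=\frac{\mathbf I-\mathbf 1\mathbf 1^\top/N+\mathbf L/m}{N(N+1)},$$
which proves (i).

(ii) Take $x=q_k$ and condition on a unit of $S'$ with $U_i=u$ and $T_i=t$. Its position $j$ in $S'$ satisfies $j-1\sim\mathrm{Binomial}(N-2,u)$. Therefore
$$E\Delta x_j=\frac{(B_N^*x)'(u)}{N-1}=\frac{\sqrt{\rho_k}\,p_k'(u)}{N-1}.$$
By (C.2), the required conditional expectation is $\Gamma(u)-(t-u)E\Delta x_j$, where
$$\Gamma(u)=E\Big(x_N-\sum_{r<N}\Delta x_rU_{(r:N-1)}\ \Big|\ U_i=u\Big).$$
Differentiating gives $\Gamma'(u)=-E\Delta x_j$, and $\int\Gamma=0$ by (i). Hence $\Gamma=-\sqrt{\rho_k}\,p_k/(N-1)$, which proves (ii).

(iii) For $M\le N$, order each $M$-subset of $S$ by $Z$, and average the resulting vectors of $Y$ values. The average is $P_M\mathbf Y$ for a fixed matrix $P_M$, and $P_MB_N=B_M$. By (C.1), the vectors $P_Mq_k$ are orthogonal, with squared norms $\rho_k(M)/\rho_k(N)$.

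Each coordinate of $P_M\mathbf Y$ is a U-statistic of order $M$. Its variance is at most $M/N$ times that of its kernel (Hoeffding, 1948). Averaging over the coordinates gives
$$\sum_{k<N}\frac{\rho_k(M)}{\rho_k(N)}\operatorname{Var}\zeta_k\le\frac{Mw_M}N\le\frac{(M+m)v_H}N.\tag{C.3}$$
The last step uses (4)–(6) and $\min(M,\lambda)\le(M+m)\lambda/(\lambda+m)$.

We now make $M$ random. Start at $j=N$. At state $j$, stop with probability $m/\{m+j(j-1)\}$, and otherwise move to $j-1$. Let $M$ be the final state. (This is the death process of Kingman's coalescent, stopped at an exponential time.) We claim that
$$E\rho_k(M)=\gamma_k\rho_k(N)\qquad(k\ge1).\tag{C.4}$$
Both sides vanish when the starting state is 1. The identity
$$j(j-1)\rho_k(j-1)=\{j(j-1)-\lambda_k\}\rho_k(j)$$
and the relation $m-\gamma_k\lambda_k=m\gamma_k$ give the induction step:
$$\frac{m\rho_k(j)+j(j-1)\gamma_k\rho_k(j-1)}{m+j(j-1)}=\gamma_k\rho_k(j).$$

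Finally, for $j\ge2$,
$$\Pr(M\ge j)\le\sum_{l\ge j}\frac m{l(l-1)}=\frac m{j-1}.$$
Hence $EM\le1+m+m\log^+\{(N-1)/m\}$, and $(N-1)/m\le n/H$. Averaging (C.3) over $M$ and using (C.4) proves (iii). □
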